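# The Price of Parallel Clustering in the Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

The *parallel information bottleneck* describes a variable $A$ by several soft clusterings $T_1,\dots,T_k$, drawn independently given $A$, that are jointly informative about another variable $B$. Its rate is $\sum_j I(T_j;A)$. In this paper we determine what this restriction costs on finite sources, compared with one unrestricted clustering. If each clustering has at most $m$ values and their number is unlimited, the worst-case fraction of relevant information lost at equal rate is $\Theta(\log\log m/\log m)$, and it never exceeds $1/e$. The main step is a lower bound. We construct sources with arbitrarily large optimal rate $R$ on which every parallel solution with $m\le e^{cR}$, for an absolute constant $c>0$, needs $\log R-O(\log\log R)$ additional nats to preserve the same information. We also show that binary clusterings never need more than $\log(R+1)+5$ additional nats.

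## 1 Introduction

A set of objects can be summarized by one fine partition or by several coarse ones. The second description is more compact and often easier to interpret, since $k$ partitions with $m$ clusters each already distinguish $m^k$ combinations. A basic question is whether anything is lost by choosing it.

The information bottleneck (IB) method [17] makes this question precise. It seeks a soft partition $T$ of $A$ with a small rate $I(T;A)$ and a large relevant information $I(T;B)$. Friedman, Mosenzon, Slonim and Tishby [5] extended the method to several interacting partitions. In their *parallel bottleneck*, each $T_j$ is a separate stochastic function of $A$ and is charged its own rate, and the variables predict $B$ together. On a text corpus, they found that two systems of four word clusters retain almost 80% of the information about the topic. The same restriction appears in variational versions of the IB [1] whenever the encoder and the prior are products of categorical distributions.

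The main contribution of this paper is a lower bound on how well this construction can perform, however many systems are used and however they are optimized. Together with matching constructions, it shows that systems of $m$ clusters lose a $\Theta(\log\log m/\log m)$ fraction of the attainable relevant information in the worst case. Measured in rate, the worst-case price for fixed $m$ is $(1+o(1))\log R$.

The closest earlier results concern deterministic encoders. Logarithmic overheads for these go back to Posner and Rodemich [14]. In channel simulation, where the encoder is deterministic given shared randomness, the overhead is $O(\log R)$ [7], and in fact $\log R+O(1)$, which is tight [4, 11]. Li [9] recently found the optimal additive constant. Our $\log R$ upper bound is a short consequence of this line of work. Its lower bounds do not apply here, because a parallel code can use unlimited private noise and need not reproduce any prescribed channel. Other related work treats deterministic factorial codes [3, 13], and additive approximations of the IB curve by a single variable of bounded size [8].

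Our lower bound rests on a rigidity property. We construct a source whose optimal clustering chooses at random among many distant codewords. We then show that independent small variables cannot make such a choice without revealing too much about $A$. A good parallel code must therefore make the choice almost deterministically, and it pays the logarithmic overhead.

## 2 The Parallel Bottleneck

Sources and cluster variables take finitely many values, and logarithms are natural. Constants in $O(\cdot)$ are absolute. We write $h_2$ for the binary entropy and $\varphi(x)=x\log x-x+1$, so that $D(P\|Q)=E_Q\,\varphi(P/Q)$.

Given $P(A,B)$, the *information curve* is
$$F(R)=\sup\{I(T;B): I(T;A)\le R\},$$
where $T$ is independent of $B$ given $A$. It is concave, and $F(0)=0$.

An *$m$-ary parallel code* is a vector $\mathbf T=(T_1,\dots,T_k)$, with $k$ arbitrary and at most $m$ values for each $T_j$, such that
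$$P(a,b,\mathbf t)=P(a,b)\prod_j P(t_j\mid a).$$
Its rate is $\mathcal R(\mathbf T)=\sum_j I(T_j;A)$. The two parallel Lagrangians of [5], written out there for $k=2$, are
$$\mathcal L^{(1)}=\mathcal R(\mathbf T)-\beta I(\mathbf T;B),\qquad \mathcal L^{(2)}=\mathcal L^{(1)}+\beta\,\mathcal I(T_1,\dots,T_k).$$
Here $\mathcal I\ge0$ is the multi-information, which vanishes when the $T_j$ are independent.

Let $F_m(R)$ be the supremum of $I(\mathbf T;B)$ over $m$-ary parallel codes of rate at most $R$. Since $I(\mathbf T;A)\le\mathcal R(\mathbf T)$, we have $F_m\le F$. The *price of parallel clustering* is
$$\operatorname{Loss}(m)=\sup\left(1-\frac{F_m(R)}{F(R)}\right),$$
where the supremum is over all finite sources and all rates with $F(R)>0$.

**Example 2.1:** Let $A$ be a vector of independent fair bits, and let $B$ be its image under a memoryless binary symmetric channel. Adding independent noise to each bit of $A$ is optimal [18], so $F_2=F$. Thus an optimal parallel code can be far from deterministic.

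## 3 Decision Lists and Parallel Codes

Any channel can be sampled by asking a sequence of questions, and the answers can be drawn independently in advance. The cost is that we also pay for answers that are never read. This cost is small when each question is either unreachable or almost certainly reached.

**Proposition 3.1:** *Let $V_a$ be the rows of a channel from $A$ to a finite set $\Omega$, and let $q$ be a positive distribution on $\Omega$. Let $m\ge2$, $0\le\epsilon<1$, and $\Omega_0\subseteq\Omega$ with $1\le|\Omega_0|\le m$. Suppose each $V_a$ either is a point mass or satisfies $V_a(\Omega_0)\ge1-\epsilon$. Then the output of the channel can be realized as a function of an $m$-ary parallel code with*
$$\mathcal R(\mathbf T)\le\frac{E\,D(V_A\|q)}{1-\epsilon}.$$
*Moreover, every hard clustering $g(A)$ is a function of a binary parallel code with mutually independent variables and rate at most $H(g(A))$.*

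**Example 3.2:** Let $A$ be uniform on $\{1,2,3\}$. A lossless code of deterministic bits has rate at least $2h_2(1/3)>\log3$. Instead, let $T_1$ indicate $A=1$. Let $T_2$ distinguish $2$ from $3$, and be a fair coin when $A=1$. These bits are independent, determine $A$, and have rate exactly $\log 3$.

## 4 Guarantees for Every Source

We first state what parallel codes can always achieve.

**Theorem 4.1:** *For every finite source and every $R\ge0$:*

*(a) $F_2(R)\ge(1-1/e)F(R)$.*

*(b) For every $T$ with $I(T;A)\le R$, there is a binary parallel code with mutually independent variables such that $I(\mathbf T;B)\ge I(T;B)$ and $\mathcal R(\mathbf T)\le R+\log(R+1)+5$.*

*(c) For $m\ge3$ and an absolute constant $C$,*
$$F_m(R)\ge\left(1-C\,\frac{\log\log m}{\log m}\right)F(R).$$

All proofs are in Appendix A. Since the variables in (b) are independent, that bound serves both Lagrangians.

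For $R\ge\log m$, part (c) follows from (b) and concavity. Small rates need more care, because a small average can hide rare values of $A$ that carry a great deal of information. The construction handles moderate likelihood ratios with one $m$-ary variable, and large ones with a decision list.

## 5 A Hard Source

We use a standard fact about expander codes [15]. Fix $\rho=10^{-6}$. There are constants $w\ge3$ and $\delta>0$ such that, for all large $N$, some binary matrix $\Gamma$ has $N$ columns, at most $\rho N$ rows, at most $w$ ones in each row and column, and
$$|\Gamma x|\ge|x|\quad\text{whenever }|x|\le\delta N.\tag{1}$$
Here $|\cdot|$ is Hamming weight, and the product is modulo 2. This is the unique-neighbor property of a random biregular graph, with a few columns deleted to adjust $N$.

Let $\mathcal C=\ker\Gamma$, and identify binary words with vectors in $\{\pm1\}^N$. The source is generated as follows.

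1. Draw $Y$ uniformly from $\mathcal C$, and independently draw $\theta$ uniformly from $[1/64,1/32]$.
2. Given $\theta$, draw independent magnitudes $M_i\in\{0,\frac12,1\}$ with probabilities $\theta,\,1-2\theta,\,\theta$. Set $A_i=Y_iM_i$.
3. Let $B=(B_1,B_2)$, where $B_1$ is a uniform position. Given $B_1=i$, let $B_2=\operatorname{sign}A_i$ with probability $|A_i|$, and $B_2=0$ otherwise.

Thus $A$ is a partly erased codeword, and $B$ is a noisy look at one position. Given $A$, the variable $Y$ is uniform over the codewords that agree with the nonzero entries. Filling in erasures in this way is reminiscent of erasure quantization [12].

**Proposition 5.1:** *The clustering $T=Y$ minimizes $I(T;A)-4N\,I(T;B)$. Its rate $R_N=I(Y;A)$ satisfies $N/2\le R_N\le N\log2$, and $F(R_N)=I(Y;B)<1$.*

The mean magnitude is $1/2$ for every $\theta$, so $\theta$ does not affect the prediction of $B$ from $Y$. It does spread the logarithm of the number of consistent codewords over a range of order $N$. Spreading information over many scales is also the idea behind the lower bounds of [4, 11].

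## 6 Characterization of the Worst Case

We can now state the main result.

**Theorem 6.1:** *Let $N$ be sufficiently large, and let $m\le e^{\delta N/4}$. For the source of Section 5, every $m$-ary parallel code, with any number of variables, satisfies*
$$\mathcal R(\mathbf T)-4N\,I(\mathbf T;B)\ \ge\ R_N-4N\,F(R_N)+\log N-12\log\log N-O(1).$$

In particular, preserving $F(R_N)$ requires rate at least $R_N+\log R_N-O(\log\log R_N)$. The leading term of Theorem 4.1(b) is therefore optimal, even when each system may have $e^{\delta N/4}$ clusters. The bound also holds for $\mathcal L^{(2)}$ at $\beta=4N$. By Proposition 3.1, it holds for hard clusterings [16] of any size as well.

The proof has three stages. First, the predictions of a good code define a sign vector $y(\mathbf T)$ that violates few parity checks. By (1), any two such vectors are either close or very far apart.

Second, we pass between two independent encodings of the same $A$ by resampling a small fraction of the variables at a time. A long jump would let us guess a second, distant completion of $A$ from the first encoding. That would locate many erasures, which a good code cannot do. Hence $y(\mathbf T)$ is almost determined by $A$. The clustering of words with few violated checks is familiar from, e.g., [2], and the use of a path that cannot cross a gap comes from overlap gap arguments [6].

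Third, an efficient and almost deterministic choice reveals roughly how many completions $A$ has. This costs about $\log N$ nats.

Combining the two theorems gives the price.

**Corollary 6.2:** *$\operatorname{Loss}(m)\le1/e$ for all $m\ge2$, and*
$$\operatorname{Loss}(m)=\Theta\!\left(\frac{\log\log m}{\log m}\right)\qquad(m\to\infty).$$

For the lower bound, take $N=\lceil4\delta^{-1}\log m\rceil$. For large $m$, Theorem 6.1 gives $F_m(R_N)\le F(R_N)-(\log N)/(8N)$, while $F(R_N)<1$. Here $Y$ has at most $2^N=m^{O(1)}$ values. So one system with polynomially many clusters outperforms any number of systems with $m$ clusters.

## 7 Discussion

We have shown that the parallel bottleneck always retains a constant fraction of the attainable relevant information, and that its worst-case loss decreases only slowly as the systems grow. The obstruction lies in the conditional independence of the encoder, so better initialization or annealing cannot remove it.

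Several questions remain. The lower bound is asymptotic and has poor constants, and we do not know the exact value of $\operatorname{Loss}(2)$. We also do not know whether the $\log\log N$ term is necessary. Finally, our constructions may use very many variables, and it would be useful to know how few suffice for the same guarantees.

## A Proofs

We begin with the constructions and then prove the lower bound.

### Proof of Proposition 3.1

List $\Omega\setminus\Omega_0$ as $\omega_1,\dots,\omega_n$. Question $j\le n$ asks whether the output is $\omega_j$, and question $n+1$ asks for its value in $\Omega_0$. A question is reached if all earlier answers are negative.

Let $\pi_j(a)$ be the probability of reaching question $j$ under $V_a$. Let $V_{a,j}$ and $q_j$ be the laws of its answer under $V_a$ and $q$, given that it is reached. Draw $T_j$ from $V_{a,j}$ if $\pi_j(a)>0$, and from $q_j$ otherwise. Reading the answers in order produces a sample of $V_a$. By the chain rule,
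$$D(V_a\|q)=\sum_j\pi_j(a)\,D\big(P(T_j\mid a)\,\|\,q_j\big).$$
Every nonzero $\pi_j(a)$ is at least $1-\epsilon$, and the divergence vanishes when $\pi_j(a)=0$. The bound follows from $I(T_j;A)\le E\,D(P(T_j\mid A)\|q_j)$.

For a hard clustering, take $|\Omega_0|=1$, $\epsilon=0$, and let $q$ be the law of $g(A)$. Given $g(A)=\omega$, the code has law $\prod_jq_j$ conditioned on producing $\omega$. Its marginal law is therefore $\prod_jq_j$. ∎

### Proof of Theorem 4.1

Fix $T$ with $I(T;A)\le R$. Let $W_a=P(T\mid a)$, let $Q$ be the law of $T$, restricted to its support, and abbreviate $D(\mu\|Q)$ to $D(\mu)$.

**Part (a).** For each value $t$, draw $n$ independent Poisson variables of mean $W_a(t)/n$, and record whether each is nonzero. By data processing, each such bit has rate at most $\frac{Q(t)}nE\,\varphi(W_A(t)/Q(t))$. These bounds sum to $I(T;A)$.

As $n\to\infty$, the numbers of nonzero bits converge in total variation to independent Poisson counts with means $W_a(t)$. These are the counts of a $\mathrm{Poisson}(1)$ number of samples from $W_a$. Choosing one sample uniformly gives $T$, erased with probability $1/e$ independently of $A$. Since $B$ is finite, the relevant information of the counts converges, and its limit is at least $(1-1/e)I(T;B)$.

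**Three tools.** The remaining parts use the following standard facts.

*Scores.* Put $\psi(a,t)=\sum_bP(b\mid a)\log\frac{P(b\mid t)}{P(b)}$. If $\hat T$ is decoded from a code $\mathbf T$, possibly at random, then nonnegativity of divergence gives $I(\mathbf T;B)\ge E\,\psi(A,\hat T)$. The right side equals $I(T;B)$ when $P(\hat T\mid a)=W_a$.

*Sampling* [10, 11]. Let $Z'$ consist of independent samples $t_1,t_2,\dots$ from $Q$ and the points $s_1<s_2<\cdots$ of an independent unit Poisson process. For a distribution $\mu=hQ$, let $n_\mu$ minimize $s_n/h(t_n)$. Then $t_{n_\mu}\sim\mu$ and $E[n_\mu\mid t_{n_\mu}]\le1+h(t_{n_\mu})$. By Jensen's inequality,
$$E\log n_\mu\le D(\mu)+1.\tag{2}$$

*Rounding.* By Carathéodory's theorem, a shared random variable can be replaced by one with at most three values while preserving a mean cost and a mean score. Next, suppose each $a$ uses a mixture of finitely many options. Without increasing the mean cost or decreasing the mean score, we can arrange that all $a$ except at most one, $a_0$, use a single option. Indeed, a vertex of the intersection of a product of simplices with a halfspace lies on an edge of that product.

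**Part (b).** Let $\pi(n)\propto n^{-1-1/(R+1)}$. Its normalizer is at most $R+2$. Encode $a$ by $n=n_{W_a}$, at cost $\log(1/\pi(n))$, and decode it as $t_n$. The mean score is $I(T;B)$, and by (2) the mean cost is at most $R+2+\log(R+2)$.

Reduce $Z'$ to three values, treat these as options, and round. Label each $a\ne a_0$ by its option and index. Give $a_0$ a label of its own, decoded as in its best option. Assigning probability $\pi(n)/4$ to each ordinary label and $1/4$ to the special one shows that this hard clustering has entropy at most
$$R+2+\log(R+2)+\log4\le R+\log(R+1)+5.$$
Now apply Proposition 3.1.

**Part (c).** We may assume that $m$ is large. Set
$$\epsilon=\frac1{\log m},\quad\eta=\epsilon\log\frac1\epsilon,\quad\Lambda=\sqrt m,\quad M=\lfloor m/4\rfloor,\quad c=(1-3\epsilon)(1-\epsilon).$$
We simulate the smoothed channel $cW_a+(1-c)Q$, and use its score.

Smoothing keeps a fraction $\varphi(1-c)=1-O(\eta)$ of the relevant information, because $\varphi(1+cy)\ge\varphi(1-c)\varphi(1+y)$ for $y\ge-1$. To see this, write
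$$\varphi(1+cy)=y^2\int_0^1\frac{(c-s)_+}{1-s}\cdot\frac{1-s}{1+sy}\,ds.$$
Both factors are nonincreasing in $s$, so Chebyshev's integral inequality applies.

*Step 1: splitting the rows.* Call $\mu=hQ$ *diffuse* if $\mu(h>2\Lambda)\le\epsilon/4$, and *peaked* if $D(\mu)\ge\frac14\log\Lambda$. Let $p=W_a(W_a/Q>\Lambda)$, so that $D(W_a)\ge p(\log\Lambda-1)$.

If $p\le\epsilon/4$, then $W_a$ is diffuse. If $p\ge1/2$, it is peaked. Otherwise, conditioning on $\{W_a/Q>\Lambda\}$ and on its complement writes $W_a$ as a mixture of a peaked and a diffuse distribution. Their mean divergence is $D(W_a)+h_2(p)$, and $h_2(p)\le p\log(4e/\epsilon)=O(\eta)D(W_a)$.

*Step 2: diffuse components.* For diffuse $\mu=hQ$, let $f=h$ where $h\le2\Lambda$, and $f=1$ elsewhere. Put $g=h-f$ and $\bar g=E_Qg$. Then
$$\bar g\le\epsilon/4,\qquad\bar g=O(\epsilon)D(\mu),\qquad\operatorname{Var}_Qf\le\min\{2\Lambda,\,4\Lambda D(\mu)\}.$$

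Let $Z=(x_1,\dots,x_M)$ be shared independent samples from $Q$, and put $S_n=\frac1M\sum_{i\le n}(f(x_i)-1)$. Let $\sigma$ be the first $n$ with $S_n>\epsilon/4$, or $M$ if there is none. The drift of $S_n$ is nonpositive, so Kolmogorov's inequality gives $P(\sigma<M)\le32\Lambda/(M\epsilon^2)\le\epsilon$. Hence $\tau=(1-\epsilon)M/E\sigma\le1$. Also $S_\sigma\le\epsilon/2$.

Put $\xi=(1-3\epsilon)\tau S_\sigma+c\bar g$. Then $\xi<\epsilon$, and Wald's identities give
$$E\xi=0,\qquad E\xi^2\le ES_\sigma^2\le2\operatorname{Var}_Qf/M+2\bar g^2.$$
Let $\pi(n)\propto1/(n(1+\log n)^2)$, whose normalizer is at most 2. We represent $\mu$ by the following probability vector.

| Symbol | Decoded as | Prior $q$ | Row for $\mu$ |
|---|---|---|---|
| index $i\le M$ | $x_i$ | $\frac{1-3\epsilon}M$ | $\frac{1-3\epsilon}M\big(1+\tau(f(x_i)-1)\mathbf 1_{i\le\sigma}\big)$ |
| blank | a fresh sample of $Q$ | $\epsilon$ | $\epsilon-\xi$ |
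| value $t$ | $t$ | $\epsilon Q(t)$ | $(\epsilon+cg(t))Q(t)$ |
| index $n$ of $Z'$ | $t_n$ | $\epsilon\pi(n)$ | $\epsilon\pi(n)$ |

The event $\{i\le\sigma\}$ is independent of $x_i$. Averaged over $Z$ and $Z'$, the decoded value therefore has density
$$(1-3\epsilon)+c(f-1)+3\epsilon+cg=1+c(h-1),$$
as required.

The cost of the row is its divergence from $q$, which we sum in the form $\sum q\,\varphi(\text{row}/q)$. In expectation, the four lines contribute at most:

- $E_Q\varphi(f)$, by convexity;
- $E\xi^2/\epsilon=O(\epsilon)D(\mu)$, since $\varphi(y)\le(y-1)^2$;
- $E_Q[h\log(h/\epsilon);\,h>2\Lambda]\le(1+O(\eta))\,E_Q[\varphi(h);\,h>2\Lambda]$;
- zero.

The total is at most $(1+O(\eta))D(\mu)$.

*Step 3: peaked components.* Represent a peaked $\mu$ by the point mass at the index $n_{c\mu+(1-c)Q}$ of $Z'$. By (2) and convexity, its expected cost is at most
$$D(\mu)+1+2\log(D(\mu)+2)+\log(2/\epsilon)=(1+O(\eta))D(\mu).$$

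*Step 4: removing the shared randomness.* Averaged over $A$ and its components, the cost and the score are each a function of $Z$ plus a function of $Z'$. Reduce each of $Z$ and $Z'$ to at most three values. Make one copy of the first two lines of the table for each value of $Z$, and one copy of the last line for each value of $Z'$. Multiply the priors and the diffuse rows in each copy by the probability of that value.

A diffuse component is now a single row, and a peaked component is a mixture of at most three point masses. Charging these point masses separately adds at most $\log3=O(\eta)D(\mu)$ to the cost of a peaked $\mu$.

Now round, so that each $a\ne a_0$ uses one diffuse row or one point mass. By convexity, the divergence of the mixed row of $a_0$ is at most its charged cost. Make the alphabet finite by merging the indices of $Z'$ that carry no point mass, according to their decoded values.

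Let $\Omega_0$ contain the copies of the first two lines and the point masses of $a_0$. Then $|\Omega_0|\le3M+6\le m$, and every row is a point mass or gives $\Omega_0$ mass at least $1-3\epsilon$. Proposition 3.1 yields a code with rate at most $(1+O(\eta))R$ and relevant information at least $(1-O(\eta))I(T;B)$. Starting from the rate $R/(1+O(\eta))$ and using the concavity of $F$ completes the proof. ∎

### Proof of Proposition 5.1 and Theorem 6.1

Throughout, $N$ is large, $\lambda=\log N$, and $K=\lambda^6$.

**A reference measure.** Let $\nu(a)$ be the probability that the magnitudes are $(|a_i|)_i$, and let $S(a)=\{i:a_i=0\}$. Let $\operatorname{null}(S)$ be the nullity of the columns of $\Gamma$ indexed by $S$. On the support of $A$,
$$P(a)=\nu(a)e^{-\iota(a)},\qquad\iota(a)=\log|\mathcal C|-\operatorname{null}(S(a))\log2,$$
and $R_N=E\,\iota(A)$. Thus $(1-\rho-1/32)N\log2\le R_N\le N\log2$. Also $H(B_2\mid B_1,Y)=\log2$, so $I(Y;B)\le\log(3/2)<1$.

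Fix any parallel code, for now with no bound on $m$. Put
$$Q(\mathbf t)=\prod_jP(t_j),\qquad r_j(a,t_j)=\frac{P(t_j\mid a)}{P(t_j)},\qquad L(a,\mathbf t)=\prod_jr_j(a,t_j).$$
Then $\mathcal R(\mathbf T)=E\log L$. Sums over $a$ and $\mathbf t$ range over their supports.

For each $\mathbf t$, let $1-u_i$, $p_i$ and $q_i$ be twice the probabilities of $B_2=0$, $y_i$ and $-y_i$, given $\mathbf t$ and $B_1=i$. The sign $y_i=y_i(\mathbf t)$ is chosen so that $p_i\ge q_i$. Thus $|u_i|\le1$ and $p_i+q_i=1+u_i$. With $0^0=1$, define
$$\ell(a,\mathbf t)=\prod_i\prod_{b\in\{0,\pm1\}}\big(2P(B_2=b\mid\mathbf t,B_1=i)\big)^{P(B_2=b\mid a,B_1=i)}.$$
Then $E\log\ell=N(I(\mathbf T;B)-I(Y;B))$. Put
$$G_{\mathbf t}(a)=\nu(a)\ell(a,\mathbf t)^4,\qquad G(a,\mathbf t)=Q(\mathbf t)G_{\mathbf t}(a).$$
Writing $P=P(a,\mathbf t)$, we have
$$\log(P/G)=\log L-\iota-4\log\ell.\tag{3}$$
So the excess of the Lagrangian over that of $Y$ is
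$$\Delta:=\mathcal R(\mathbf T)-R_N-4N\big(I(\mathbf T;B)-I(Y;B)\big)=E\log(P/G).$$
For any function $\Phi(a,\mathbf t)$, Jensen's inequality gives
$$E\,\Phi\le\Delta+\log\sum Ge^{\Phi}.\tag{4}$$

Let $\operatorname{err}(a,y)$ count the positions with $a_iy_i<0$, and let $v(y)$ count the checks that $y$ violates. Call two sign vectors *far* if their Hamming distance $d$ exceeds $\delta N$. We use the same word for $\mathbf t,\mathbf t'$ when $y(\mathbf t),y(\mathbf t')$ are far.

**Lemma A.1:** *For every $\mathbf t$, with $y=y(\mathbf t)$:*

*(a) $\sum_aG_{\mathbf t}(a)3^{\operatorname{err}(a,y)}\le\exp(-\frac12\sum_iu_i^2)$, and $\sum_aG_{\mathbf t}(a)\ell(a,\mathbf t)\le1$.*

*(b) $\sum_aG_{\mathbf t}(a)\le(1-2^{-w})^{v(y)/w^2}$.*

*(c) If $y'$ is far from $y$, then $G_{\mathbf t}\{a:\operatorname{err}(a,y)\le K,\ \operatorname{err}(a,y')\le K\}\le e^{-\delta N/2}$.*

*(d) For every integer $n$, $G_{\mathbf t}\{a:\operatorname{null}(S(a))=n\}=O(1/N)$.*

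**Proof:** The measure $G_{\mathbf t}$ is an average over $\theta$ of product measures, restricted to the support of $A$. In one coordinate, the weights of being *erased*, *agreeing* with $y$, and *disagreeing* with $y$ are
$$\theta(1-u)^4,\qquad(1-2\theta)(1-u)^2p^2+\theta p^4,\qquad(1-2\theta)(1-u)^2q^2+\theta q^4.$$

(a) Since $p\ge q$, we have $p^2+3q^2\le(1+u)^2$ and $p^4+3q^4\le(1+u)^4$. Even with the third weight tripled, the sum of the weights is therefore at most
$$g(\theta,u):=(1-u^2)^2+16\theta u^2\le1-u^2/2.$$
With $\ell^5$ in place of $\ell^4$, and no tripling, the sum is at most
$$\theta(2+20u^2+10u^4)+(1-2\theta)(1-u^2)^{5/2}\le1+(32\theta-1)u^2\le1.$$

(b) Greedily choose at least $v(y)/w^2$ disjoint violated checks. If $a$ is in the support, none of them consists entirely of agreeing coordinates. It suffices to show that the remaining configurations on each chosen check have weight at most $1-2^{-w}$.

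This is clear if all its agreeing weights are at least $1/2$. Otherwise, take a coordinate with agreeing weight below $1/2$. If $|u|\ge1/2$, or if its disagreeing weight is at least $1/8$, the calculation in (a) bounds its total weight by $7/8$. In the remaining case its total weight is at most $\frac12+\frac18+\frac1{32}(\frac32)^4<\frac78$. Finally, $7/8\le1-2^{-w}$.

(c) All but at most $2K$ of the positions where $y$ and $y'$ differ must be erased. An erasure has weight at most $1/2$. The mass is therefore at most $(N+1)^{2K}2^{2K-\delta N}\le e^{-\delta N/2}$.

(d) By (a), we may assume $\sum u_i^2<2\lambda$. Then all but at most $8\lambda$ positions are *tame*, meaning $|u_i|\le1/2$. Let $S_\theta$ contain each $i$ independently with probability $\pi_i(\theta)=\theta(1-u_i)^4/g(\theta,u_i)$. Since $g\le1$, the mass in question is at most
$$64\int_{1/64}^{1/32}P(\operatorname{null}(S_\theta)=n)\,d\theta.$$
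We have $\pi_i'=(1-u_i)^4(1-u_i^2)^2/g^2\ge0$. For tame $i$, moreover, $\pi_i'\ge1/32$ and $2^{-10}\le\pi_i\le1/3$.

Let $\operatorname{cl}(S)$ be the set of columns spanned by the columns in $S$. Each such closure is generated by at most $\rho N$ columns, so there are at most $e^{Nh_2(\rho)}\le e^{2^{-13}N}$ closures. A closure that omits at least $N/4$ tame positions contains $S_\theta$ with probability at most $e^{-2^{-12}N}$. Also $|S_\theta|\le N/2$ except with probability $e^{-\Omega(N)}$. Hence, except with probability $e^{-\Omega(N)}$, the set $\operatorname{cl}(S_\theta)\setminus S_\theta$ has at least $N/8$ tame elements.

Adding any of these elements raises the nullity by one. The Margulis–Russo formula for the derivative of the probability of an increasing event now gives
$$\frac d{d\theta}P(\operatorname{null}(S_\theta)>n)\ge\frac N{256}\Big(P(\operatorname{null}(S_\theta)=n)-e^{-\Omega(N)}\Big).$$
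Integrating over $\theta$ proves (d). ∎

By (a), $G$ has mass at most one, so (4) with $\Phi=0$ gives $\Delta\ge0$. The case $k=1$ completes the proof of Proposition 5.1.

**Regular pairs.** From now on, $m\le e^{\delta N/4}$. We may assume $\Delta\le\lambda$, since otherwise the theorem holds. By (4) and Lemma A.1(a), $E\log\ell\le\Delta$. Therefore $\mathcal R(\mathbf T)\le R_N+5\lambda\le N$.

Each of the four quantities
$$\operatorname{err}(A,y(\mathbf T)),\qquad v(y(\mathbf T)),\qquad(\log\ell)_+,\qquad(\log(P/G))_+$$
has mean $O(\lambda)$. For the first three, use (4) and Lemma A.1(a,b). For the last, use $E(\log(G/P))_+\le E[G/P]\le1$. Call a pair $(a,\mathbf t)$ of positive probability *good* if all four quantities are at most $K$, and let $\mathcal G_{\mathbf t}=\{a:(a,\mathbf t)\text{ is good}\}$.

Let $\Pi(\mathbf t)$ be the set of $j$ for which $P(A\mid\mathbf t)$ and $P(A\mid\mathbf t_{-j})$ are at least $1/8$ apart in total variation. Conditional independence gives $I(T_j;A\mid\mathbf T_{-j})\le I(T_j;A)$. By Pinsker's inequality, $E|\Pi(\mathbf T)|\le32N$.

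Call $(a,\mathbf t)$ *regular* if it is good and
$$P(\mathcal G_{\mathbf t}\mid\mathbf t)\ge3/4,\qquad P(\mathbf t)\ge Q(\mathbf t)/N,\qquad|\Pi(\mathbf t)|\le N^2.\tag{5}$$
By Markov's inequality, $(A,\mathbf T)$ is regular except with probability $O(\lambda^{-5})$. We call an encoding regular when its pair with $A$ is regular. By (1), two regular encodings either are far or have sign vectors within distance $2K$.

Let $\mathbf T'$ be a second encoding of $A$, independent of $\mathbf T$ given $A$. For a set $J$, let $\mathbf T^J$ take its coordinates in $J$ from $\mathbf T'$ and the others from $\mathbf T$. We first rule out long jumps caused by a single variable.

**Lemma A.2:** $\sum_jP\big(\mathbf T\text{ and }\mathbf T^{\{j\}}\text{ are regular and far}\big)\le2N^2m\,e^{K-\delta N/2}=e^{-\Omega(N)}.$

**Proof:** Suppose $\mathbf t$ and $\mathbf t'$ are far and satisfy (5). Lemma A.1(c) gives
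$$P(A\in\mathcal G_{\mathbf t}\cap\mathcal G_{\mathbf t'},\ \mathbf T=\mathbf t)\le Q(\mathbf t)\,e^{K-\delta N/2}.\tag{6}$$
Thus $P(\mathcal G_{\mathbf t'}\mid\mathbf t)\le\frac14+Ne^{K-\delta N/2}\le\frac12$, whereas $P(\mathcal G_{\mathbf t'}\mid\mathbf t')\ge\frac34$. The two posteriors are at least $1/4$ apart. If $\mathbf t$ and $\mathbf t'$ differ only in coordinate $j$, it follows that $j\in\Pi(\mathbf t)\cup\Pi(\mathbf t')$.

The pair $(\mathbf T,\mathbf T^{\{j\}})$ is exchangeable given $A$, so at the cost of a factor 2 we may require $j\in\Pi(\mathbf t)$. For each $\mathbf t$, this leaves at most $N^2m$ choices of $\mathbf t'$. Sum (6) over these choices and over $\mathbf t$. ∎

The next lemma is the rigidity property. Let $s=\lceil\lambda^4\rceil$.

**Lemma A.3:** $P\big(d(y(\mathbf T),y(\mathbf T'))>4Ks\big)=O(1/\lambda)$.

**Proof:** Let $D_j(a)=D(P(T_j\mid a)\|P(T_j))$. Except with probability $1/\lambda$, we have $\sum_jD_j(A)\le\lambda N$. Write $P_0$ for $P$ restricted to this event, without renormalizing.

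Assign the variables independently and uniformly to $s$ groups, and pass from $\mathbf T$ to $\mathbf T'$ one group at a time. Jointly with $A$, each step has the law of $(\mathbf T,\mathbf T^J)$, where $J$ contains each $j$ independently with probability $1/s$. It therefore suffices to prove
$$P_0\big(d(y(\mathbf T),y(\mathbf T^J))>4K\big)=O(\lambda^{-5}).\tag{7}$$

Put $\kappa=\delta N/10$, and define the set of *heavy* variables by
$$\mathcal H=\{j:\max(r_j(A,T_j),r_j(A,T'_j))>e^{\kappa}\}.$$
Since $\varphi(r)\ge r(\log r-1)$, we have $P(j\in\mathcal H\mid a)\le2D_j(a)/(\kappa-1)$. Given $a$ in the restricted event, $|\mathcal H|$ is thus a sum of independent indicators with mean $O(\lambda)$, and its second moment is $O(\lambda^2)$. Hence
$$P_0\big(|\mathcal H|>s/2\ \text{ or }\ |J\cap\mathcal H|\ge2\big)=O(\lambda^2/s^2)=O(\lambda^{-6}).$$

Given $(A,\mathbf T,\mathbf T',J\setminus\mathcal H)$, the set $J$ avoids $\mathcal H$ with probability $(1-1/s)^{|\mathcal H|}$. For any event $\mathcal E$ determined by these four objects, we therefore have
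$$P_0(\mathcal E,\ |\mathcal H|\le s/2)\le2P_0(\mathcal E,\ J\cap\mathcal H=\emptyset).\tag{8}$$
In particular, all of $\mathbf T$, $\mathbf T^{J\setminus\mathcal H}$ and $\mathbf T^J$ are regular, except on $P_0$-mass $O(\lambda^{-5})$. When they are regular, a distance above $4K$ requires that the first two or the last two be far. We treat these cases in turn.

*The first two are far.* By (8), it suffices to bound the event that $J\cap\mathcal H=\emptyset$ and that $\mathbf T,\mathbf T^J$ are regular and far. Let
$$X=\sum_{j\in J\setminus\mathcal H}\log r_j(A,T_j').$$
On the part of this event where $X\le4\kappa$,
$$P(a,\mathbf t)P(\mathbf t'_J\mid a)\le e^{K+4\kappa}\,G(a,\mathbf t)\prod_{j\in J}P(t'_j).$$
By Lemma A.1(c), this part has probability at most $e^{K+4\kappa-\delta N/2}=e^{-\Omega(N)}$.

For the other part, set $\alpha=(\log s)/(2\kappa)\le1$. For $0\le r\le e^\kappa$,
$$r^{1+\alpha}-r\le\alpha(r-1)+2\alpha e^{\alpha\kappa}\varphi(r).$$
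Indeed, the two sides agree to first order at $r=1$, and their second derivatives are ordered. Take $r=r_j(a,x)$, and sum against $P(T_j=x)$ over the values $x$ with $r\le e^\kappa$. The linear term sums to at most zero, since $r$ has mean one and the omitted values exceed one. So
$$E[r_j(a,T_j')^\alpha-1;\ r_j(a,T_j')\le e^\kappa\mid a]\le2\alpha\sqrt s\,D_j(a).$$
The terms of $X$ are independent given $a$. On the restricted event this gives
$$E[e^{\alpha X}\mid a]\le\prod_j\big(1+2\alpha s^{-1/2}D_j(a)\big)\le\exp\big(2\alpha s^{-1/2}\lambda N\big)\le2.$$
Hence $P_0(X>4\kappa)\le2/s^2$.

*The last two are far.* Here we may assume $J\cap\mathcal H=\{j\}$ for some $j$. For each fixed $J\ni j$, the triple $(A,\mathbf T^{J\setminus\{j\}},\mathbf T^J)$ has the law of $(A,\mathbf T,\mathbf T^{\{j\}})$. A union bound over $j$ and Lemma A.2 give probability $e^{-\Omega(N)}$.

This proves (7). ∎

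**The code reveals the number of completions.** Let $\hat Y=y(\mathbf T)$, $f(\mathbf t)=-\log P(\hat Y=y(\mathbf t))$, and $x=\lambda^{12}$. We claim that
$$P\big(|f(\mathbf T)-\iota(A)|\le2x\big)\ge1-O(1/\lambda).\tag{9}$$

For the lower deviation, suppose $-\log P(\hat Y=y)<\iota(a)-x$. Then
$$P(a,\hat Y=y)\le P(a)\le e^{-x}\nu(a)P(\hat Y=y).$$
For each $y$, the sum of $\nu(a)$ over all $a$ with $\operatorname{err}(a,y)\le K$ is at most $(N+1)^K$. Good pairs with $f<\iota-x$ therefore have probability at most $e^{-x}(N+1)^K=O(1/\lambda)$.

For the upper deviation, a Hamming ball of radius $4Ks$ around $y(\mathbf T')$ has at most $(N+1)^{4Ks}=e^{O(\lambda^{11})}$ points. Conditioning on $A$ and $\mathbf T'$, and using Lemma A.3, we get
$$P\big(P(\hat Y\mid A)<e^{-x}\big)\le O(1/\lambda)+e^{O(\lambda^{11})-x}=O(1/\lambda).$$
Furthermore,
$$E\left[\frac{P(\hat Y\mid A)}{P(\hat Y)\,L(A,\mathbf T)}\right]\le\sum_{\mathbf t}Q(\mathbf t)\sum_aP(a\mid\hat Y=y(\mathbf t))\le1.$$
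So $P(\hat Y\mid A)/P(\hat Y)\le NL$ except with probability $1/N$. On good pairs, (3) gives $\log L\le\iota+5K$. Together, these bounds give $f\le x+\lambda+\iota+5K\le\iota+2x$ except with probability $O(1/\lambda)$. This proves (9).

For each $\mathbf t$, the event in (9) allows only $O(x)$ values of $\operatorname{null}(S(a))$. By Lemma A.1(d), its $G$-mass is $O(x/N)$. Apply (4) with $\Phi=\log(N/x)$ on this event and $\Phi=0$ elsewhere. Then $\sum Ge^\Phi=O(1)$, and
$$\Delta\ge\big(1-O(1/\lambda)\big)\log(N/x)-O(1)=\log N-12\log\log N-O(1).\qquad∎$$
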